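\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\IG}{\mathrm{IG}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Xb}{\overline{X}_n}
\newcommand{\Fb}{\overline{F}}
\newcommand{\hp}{\widehat{\varphi}_n}
\newcommand{\hl}{\widehat{\lambda}_n}
\newcommand{\hs}{\widehat{\psi}_n}

\title{The type II error of weighted $L^2$-type tests\\ for the inverse Gaussian distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

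\begin{document}
\maketitle

\begin{abstract}
We study the type II error of the bootstrap tests for the inverse Gaussian distribution due to Allison, Betsch, Ebner and Visagie, for bounded non-increasing weights, exact bootstrap quantiles and fixed continuous alternatives. For regular heavy-tailed alternatives the error is governed by a single observation. Up to constants inside and outside the tail function $\Fb$, it equals $n\Fb(n^{5/2})$ with maximum likelihood estimators and $n\Fb(n)$ with moment estimators. Against lognormal laws both tests therefore have Hodges--Lehmann efficiency zero. The moment version, which did best in small-sample simulations, then needs $N^{5/2+o(1)}$ observations to match what the likelihood version achieves with $N$. Apart from L\'evy laws, a finite moment of order $2/5$, respectively $1$, ensures consistency, and neither order can be lowered. The negative results for the moment version assume a level of at most $0.11$. Finally, the likelihood version with the weight $1/t$ needs no tuning parameter and has the optimal error exponent against every continuous alternative.
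\end{abstract}

\section{Introduction}\label{sec:intro}
The inverse Gaussian law $\IG(\mu,\lambda)$ describes the time at which a Brownian motion with positive drift first reaches a given level. In the parametrization of \citet{T57} it has the density
\begin{equation*}
f(x;\mu,\lambda)=\sqrt{\frac{\lambda}{2\pi x^3}}\,\exp\left(-\frac{\lambda(x-\mu)^2}{2\mu^2x}\right),\quad x>0,
\end{equation*}
and the shape parameter $\varphi=\lambda/\mu$. Put $\mathcal{IG}=\{\IG(\mu,\lambda):\mu,\lambda>0\}$. The limits as $\mu\to\infty$ are the L\'evy laws, which do not belong to $\mathcal{IG}$.

Let $X,X_1,X_2,\dots$ be independent and identically distributed (iid.) positive random variables with distribution function $F$ and tail $\Fb=1-F$. Tests of the hypothesis $H_0:F\in\mathcal{IG}$ have been built on the empirical Laplace transform by \citet{HK02}, on an independence property by \citet{BG15}, and on Le Cam theory by \citet{KL14}. We are concerned with the tests of \citet{ABEV19}, see \citet{ABEV22} for the journal version. They rest on a characterization by \citet{BE21}: if $\E[X+X^{-1}]<\infty$, then $X\sim\IG(1,\varphi)$ is equivalent to
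\begin{equation}\label{eq:char}
\E\left[\frac12\left(\varphi+\frac3X-\frac{\varphi}{X^2}\right)\min\{X,t\}\right]=F(t),\quad t>0.
\end{equation}
With the sample mean $\Xb$ and $Y_{n,j}=X_j/\Xb$, the test statistic is
\begin{equation*}
T_n=n\int_0^\infty\bigg|\frac1n\sum_{j=1}^n\bigg[\frac12\bigg(\hp+\frac{3}{Y_{n,j}}-\frac{\hp}{Y_{n,j}^2}\bigg)\min\{Y_{n,j},t\}-\one\{Y_{n,j}\le t\}\bigg]\bigg|^2w(t)\dd t,
\end{equation*}
where $\hp$ is the maximum likelihood (ML) or the moment (MO) estimator of $\varphi$. Superscripts indicate the choice when it matters. We assume throughout that $w:[0,\infty)\to(0,\infty)$ is non-increasing with $W=\int_0^\infty w(t)\dd t<\infty$. This covers the weights $e^{-at}$ and $e^{-at^2}$, $a>0$, with which the tests are implemented. Fix a level $\alpha\in(0,1)$, and let $q_n(\varphi)$ be the $(1-\alpha)$-quantile of $T_n$ under $\IG(1,\varphi)$. The parametric bootstrap test, without Monte Carlo error, rejects if $T_n>q_n(\hp)$. Its type II error is
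\begin{equation*}
\beta_n(F)=\PP\big(T_n\le q_n(\hp)\big).
\end{equation*}

\citet{ABEV19} prove that $\beta_n(F)\to0$ for alternatives with $\E[X+X^{-1}]<\infty$, assuming also $\E X^2<\infty$ for the MO test. Their simulations favor the MO test, and they recommend it with $w(t)=e^{-10t}$. The lognormal rows of their tables behave differently from the rest, however. Against $LN(3)$, raising $n$ from $30$ to $50$ moves the reported power of the recommended test only from $73\%$ to $75\%$. Its ML counterpart moves from $65\%$ to $82\%$, and the Cram\'er--von Mises test from $67\%$ to $84\%$. We ask whether this is the beginning of a trend: how fast does $\beta_n(F)$ tend to zero, and how does the rate depend on the estimator?

There is a classical benchmark. Write $\KL$ for the Kullback--Leibler divergence. By the Chernoff--Stein lemma \citep[Section 3.4]{DZ98}, any test with asymptotic level $\alpha$ at each point of $\mathcal{IG}$ satisfies
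\begin{equation}\label{eq:stein}
\limsup_{n\to\infty}-\frac1n\log\beta_n(F)\le K(F):=\inf_{G\in\mathcal{IG}}\KL(G\,|\,F).
\end{equation}
We say that a test has the \emph{optimal exponent} at $F$ if $\liminf_n-n^{-1}\log\beta_n(F)\ge K(F)$. This is optimality in the sense of \citet{HL56}, and it is common among omnibus tests, see \citet{KK92} and \citet{N95}. The closest result for Stein-type statistics is that of \citet{Z21}, who establish the optimal exponent for kernel Stein discrepancy tests of a simple hypothesis under suitable conditions. The effect of the estimator on the local power of classical tests of fit is studied by \citet{DKO90}. We know of no earlier result on the rate of $\beta_n(F)$ for $T_n$.

We show that the answer is determined by the number
\begin{equation}\label{eq:r}
r=\frac52\quad\text{for the ML test},\qquad r=1\quad\text{for the MO test}.
\end{equation}
Let $F$ be a continuous alternative. If $-x^{-1/r}\log\Fb(x)\to\infty$, the test has the optimal exponent. If this quantity tends to $0$ and $F$ satisfies the regularity conditions of Theorem \ref{thm:main}, then, for some $c,C>0$ and all large $n$,
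\begin{equation}\label{eq:main}
\frac n4\,\Fb(Cn^r)\le\beta_n(F)\le2n\,\Fb(cn^r).
\end{equation}
Here and in our other negative results on the MO test we require $\alpha\le0.11$. The bounds (\ref{eq:main}) apply to all lognormal and Dhillon alternatives in the simulation study. For these, the MO test is eventually far worse than the ML test, which in turn is far worse than the Kolmogorov--Smirnov and Cram\'er--von Mises tests.

The cause is that one large observation can force acceptance. It inflates $\Xb$ and so compresses the other $Y_{n,j}$ into a short interval on which $w$ has little mass. It also drives $\hp$ to $0$, which changes the critical value. The threshold $n^r$ comes from comparing these two effects. The general idea of asking how few observations can force the decision of a test goes back to \citet{Y77}, see also \citet{HSP90}.

Section \ref{sec:est} collects identities for the statistic and bounds for the estimators, and Section \ref{sec:crit} bounds the critical values. Section \ref{sec:single} shows how large an observation must be to force acceptance. The rates of the type II error follow in Section \ref{sec:rates}, and sharp conditions for consistency in Section \ref{sec:cons}. Section \ref{sec:new} removes the defect by a change of weight, and Section \ref{sec:concl} lists open problems.

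\section{The estimators and representations of the statistic}\label{sec:est}
A \emph{sample} is a collection of positive numbers $X_1,\dots,X_n$, not all equal. We write $S_n$ for its sum, $X_{(n)}$ for its maximum, $P_n$ for its empirical measure, and $P_n[g]=n^{-1}\sum_jg(X_j)$. The positive constants $c,C$ may change from line to line. The two estimators are given by
\begin{equation*}
\frac1{\hp^{ML}}=\frac1n\sum_{j=1}^n\frac1{Y_{n,j}}-1,\qquad\frac1{\hp^{MO}}=\frac1n\sum_{j=1}^nY_{n,j}^2-1.
\end{equation*}
Since the $Y_{n,j}$ have average $1$,
\begin{equation}\label{eq:mo}
\hp^{MO}\ge\Xb/X_{(n)}\ge1/n.
\end{equation}
For either estimator put $\hl=\hp\Xb$, $\hs=\hp/\Xb$ and $R_n=\hp/\hp^{ML}$, so that $R_n=1$ in the ML case. Define
\begin{equation*}
\widehat s_n(x)=\frac12\bigg(\hs+\frac3x-\frac{\hl}{x^2}\bigg),\qquad U_n(t)=P_n\big[\widehat s_n(x)\min\{x,t\}-\one\{x\le t\}\big].
\end{equation*}
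A change of variable gives
\begin{equation}\label{eq:T}
T_n=n\int_0^\infty U_n(\Xb t)^2\,w(t)\dd t=\frac n{\Xb}\int_0^\infty U_n(t)^2\,w\big(t/\Xb\big)\dd t.
\end{equation}
We use two identities for $U_n$. First, integration by parts yields
\begin{equation}\label{eq:weak}
\int_0^\infty U_n(t)\,g''(t)\dd t=P_n\big[g'-\widehat s_ng\big],\quad g\in C_c^\infty(0,\infty).
\end{equation}
Second, $\min\{x,t\}=x-(x-t)_+$ and $P_n[x\,\widehat s_n(x)]-1=(1-R_n)/2$ give
\begin{equation}\label{eq:tail}
U_n(t)=\frac{1-R_n}2+P_n\bigg[\Big(\frac{3t}{2x}-\frac12\Big)\one\{x>t\}-\frac{\hs}2(x-t)_++\frac{\hl}2\,\frac{(x-t)_+}{x^2}\bigg].
\end{equation}

\begin{lemma}\label{lem:det}
There is a constant $C$, depending only on $w$, such that for every sample and both estimators
\begin{equation*}
\bigg|\sqrt{\frac{T_n}n}-\frac{\sqrt W}2\,|1-R_n|\bigg|\le C\bigg(\frac1n\sum_{j=1}^n\min\big\{1,Y_{n,j}^{1/2}\big\}+\hp+\sqrt{R_n\hp}\bigg).
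\end{equation*}
\end{lemma}
\begin{proof}
By (\ref{eq:tail}), the function $t\mapsto U_n(\Xb t)-(1-R_n)/2$ is the average, over $y=Y_{n,1},\dots,Y_{n,n}$, of
\begin{equation*}
\Big(\frac{3t}{2y}-\frac12\Big)\one\{y>t\}-\frac{\hp}2(y-t)_++\frac{\hp}2\,\frac{(y-t)_+}{y^2}.
\end{equation*}
In $L^2(w(t)\dd t)$ the three terms have norms at most $C\min\{1,y^{1/2}\}$, $C\hp y$ and $C\hp y^{-1/2}$. The average of $\hp y$ is $\hp$. By Jensen's inequality, the average of $\hp y^{-1/2}$ is at most $\hp(1+1/\hp^{ML})^{1/2}\le\hp+(R_n\hp)^{1/2}$. The triangle inequality finishes the proof.
\end{proof}

The bootstrap will be run at shapes close to $0$. We therefore fix $\kappa\ge1$, take an arbitrary sequence $\varphi_n\in(0,\kappa]$, and consider the triangular array
\begin{equation}\label{eq:array}
X_1,\dots,X_n\ \text{iid.}\ \sim\IG(1/\varphi_n,1),\qquad\rho_n=\max\{\varphi_n,1/n\}.
\end{equation}
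The normalization $\lambda=1$ is harmless because $T_n$ is scale invariant. The density of $\IG(1/\varphi,1)$ is
\begin{equation*}
f_\varphi(x)=(2\pi x^3)^{-1/2}\exp\Big(\varphi-\frac1{2x}-\frac{\varphi^2x}2\Big)\le e^\varphi f_0(x),
\end{equation*}
where $f_0$ is a L\'evy density. Hence, with constants depending only on $\kappa$,
\begin{equation}\label{eq:mom}
\PP(X_1>t)\le Ct^{-1/2},\qquad\E X_1^{-4}\le C,\qquad\E X_1^4\le C\varphi_n^{-7}.
\end{equation}
Also $\mathrm{Var}(X_1)=\varphi_n^{-3}$ and $\E X_1^{-1}=1+\varphi_n$. We recall that under $\IG(\mu,\lambda)$ we have $\Xb\sim\IG(\mu,n\lambda)$ and $n\lambda/\hl^{ML}\sim\chi^2_{n-1}$, see \citet{T57}, and $\lambda(X-\mu)^2/(\mu^2X)\sim\chi_1^2$, see \citet{S68}.

\begin{lemma}\label{lem:est}
The following statements hold under (\ref{eq:array}).
\begin{enumerate}
\item[(a)] Both $\rho_n\Xb$ and its reciprocal are $\OP(1)$.
\item[(b)] The ML estimators satisfy
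\begin{equation*}
\hl-1=\OP(n^{-1/2}),\qquad\hp-\varphi_n=\OP\big(\sqrt{\rho_n/n}\big),\qquad\hs-\varphi_n^2=\OP\big(\rho_n\sqrt{\rho_n/n}\big).
\end{equation*}
\item[(c)] If $\varphi_n\ge1/n$, then $\hl^{MO}-1=\OP\big((n\varphi_n)^{-1/2}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $v=1/\Xb$. Then $Z=n(v-\varphi_n)^2/v\sim\chi_1^2$, and $(v-\varphi_n)^2\le Z(\varphi_n+|v-\varphi_n|)/n$ implies
\begin{equation}\label{eq:v}
|v-\varphi_n|\le Z/n+\sqrt{Z\varphi_n/n}=\OP\big(\sqrt{\rho_n/n}\big).
\end{equation}
In particular $v=\OP(\rho_n)$. The variable $\rho_n\Xb$ has mean $1$ if $\varphi_n\ge1/n$, and otherwise it has the density $f_{n\varphi_n}\le ef_0$. This proves (a). Part (b) follows from the $\chi^2_{n-1}$-law, from (\ref{eq:v}), and from $\hp=\hl v$ and $\hs=\hl v^2$.

For (c), write $\hl^{MO}=\Xb^3/V_n$ with $V_n=P_n[(x-\Xb)^2]$. Passing to subsequences, we may assume that $n\varphi_n\to z\in[1,\infty]$. If $z=\infty$, Chebyshev's inequality and (\ref{eq:mom}) show that both $\varphi_n\Xb$ and
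\begin{equation*}
\varphi_n^3V_n=\varphi_n^3P_n\big[(x-1/\varphi_n)^2\big]-\varphi_n(\varphi_n\Xb-1)^2
\end{equation*}
equal $1+\OP((n\varphi_n)^{-1/2})$, which gives the claim. If $z<\infty$, we need $\hl^{MO}=\OP(1)$. Here
\begin{equation*}
n\,\PP(X_1>\varepsilon n^2)\longrightarrow\int_\varepsilon^\infty(2\pi u^3)^{-1/2}e^{-z^2u/2}\dd u,
\end{equation*}
and the limit tends to infinity as $\varepsilon\downarrow0$. Thus $n^2/X_{(n)}=\OP(1)$. The claim follows from $\Xb=\OP(n)$ and $V_n\ge(X_{(n)}-\Xb)^2/n$.
\end{proof}

\section{The bootstrap critical values}\label{sec:crit}
At shapes near $1/n$ the critical values of the two tests are very different. They have the order $n^{-1/2}$ for the ML test and the order $n$ for the MO test.

\begin{theorem}\label{thm:crit}
Let $\kappa\ge1$. There are $c,C>0$ and $\varepsilon\in(0,1)$ such that, for all large $n$,
\begin{enumerate}
\item[(a)] $q_n^{ML}(\varphi)\le C\max\{\varphi,1/n\}^{1/2}$ for all $0<\varphi\le\kappa$,
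\item[(b)] $q_n^{ML}(\varphi)\ge c\,n^{-1/2}$ for all $0<\varphi\le1/n$,
\item[(c)] $q_n^{MO}(\varphi)\le C/\varphi$ for all $1/n\le\varphi\le\kappa$,
\item[(d)] $q_n^{MO}(\varphi)\ge(1+\varepsilon)^2\,nW/4$ for all $1/n\le\varphi\le(1+\varepsilon)/n$, provided that $\alpha\le0.11$.
\end{enumerate}
\end{theorem}
\begin{proof}
If one of the bounds (a)--(c) failed, it would fail along a sequence of shapes. It therefore suffices to prove the corresponding bound in probability for $T_n$ under (\ref{eq:array}).

(a) Put
\begin{equation*}
A_n(t)=P_n\Big[\Big(\frac{3t}x-1\Big)\one\{x>t\}\Big],\qquad B_n(t)=P_n\big[\min\{x,t\}\big],\qquad D_n(t)=P_n\Big[\frac{(x-t)_+}{x^2}\Big].
\end{equation*}
Then (\ref{eq:tail}) reads $2U_n=A_n-\hp+\hs B_n+\hl D_n$. The same calculation applied to (\ref{eq:char}) gives $0=\E A_n-\varphi_n+\varphi_n^2\,\E B_n+\E D_n$. Subtracting,
\begin{align*}
2U_n={}&(A_n-\E A_n)+\varphi_n^2(B_n-\E B_n)+(D_n-\E D_n)\\
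&-(\hp-\varphi_n)+(\hs-\varphi_n^2)B_n+(\hl-1)D_n.
\end{align*}
Since $0\le B_n\le\Xb$, Lemma \ref{lem:est} shows that the fourth and fifth terms are $\OP(\sqrt{\rho_n/n})$, uniformly in $t$. Let
\begin{equation*}
Z_n=\rho_n+n(A_n-\E A_n)^2+n\varphi_n^4(B_n-\E B_n)^2+n(D_n-\E D_n)^2+D_n^2.
\end{equation*}
Then $\E Z_n(t)\le\rho_n+4\PP(X_1>t)+\varphi_n^4\mathrm{Var}(X_1)+2\E[X_1^{-2}\one\{X_1>t\}]$. In view of (\ref{eq:mom}), there is thus a variable $\xi_n=\OP(1)$, free of $t$, with
\begin{equation}\label{eq:envelope}
nU_n(t)^2\le\xi_nZ_n(t),\qquad\E Z_n(t)\le C\big(\rho_n+t^{-1/2}\big),\quad t>0.
\end{equation}
The event $L^{-1}\le\rho_n\Xb\le L$ has probability close to $1$ for large $L$. On it, $T_n\le\xi_n\int_0^\infty Z_n(t)\,L\rho_nw(\rho_nt/L)\dd t$, and the integral has expectation $O(\rho_n^{1/2})$. Hence $T_n^{ML}=\OP(\rho_n^{1/2})$.

(b) Let $\varphi_n\le1/n$. Fix a non-zero $g\ge0$ in $C_c^\infty(1,2)$, and put $\widetilde g(u)=g'(u)-3g(u)/(2u)$ and $g_d(x)=d\,g(x/d)$ for $d>0$. By (\ref{eq:T}), (\ref{eq:weak}) and the Cauchy--Schwarz inequality, every sample satisfies
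\begin{equation}\label{eq:window}
T_n\ge c\,n\,\frac d{\Xb}\,w\Big(\frac{2d}{\Xb}\Big)\Big(P_n\big[g_d'-\widehat s_ng_d\big]\Big)^2,\quad d>0,
\end{equation}
with $1/c=\int g''(u)^2\dd u$. Take $d=n$. Let $s_n(x)=(\varphi_n^2+3/x-1/x^2)/2=-f_{\varphi_n}'(x)/f_{\varphi_n}(x)$ and $\zeta_n=g_n'-s_ng_n$. The functions $\zeta_n$ are uniformly bounded, $\E\zeta_n(X_1)=0$ by integration by parts, and
\begin{equation*}
\sqrt n\,\E\zeta_n(X_1)^2\longrightarrow\sigma^2=\int_1^2\widetilde g(u)^2(2\pi u^3)^{-1/2}\dd u>0.
\end{equation*}
By Lindeberg's theorem, $n^{3/4}P_n[\zeta_n]$ converges in distribution to $N(0,\sigma^2)$. By Lemma \ref{lem:est}(b), replacing $s_n$ by $\widehat s_n$ changes $P_n[\zeta_n]$ by $\OP(1/n)$. Now (\ref{eq:window}) and Lemma \ref{lem:est}(a) show that $\sqrt n\,T_n^{ML}$ is bounded away from $0$ in probability.

(c) The definition of $U_n$ and the inequality $1/\Xb\le P_n[x^{-1}]$ give
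\begin{equation*}
\sup_{t>0}\big|U_n^{MO}(t)-U_n^{ML}(t)\big|\le\big|\hl^{MO}-\hl^{ML}\big|\,P_n[x^{-1}]=\OP\big((n\varphi_n)^{-1/2}\big).
\end{equation*}
Together with (a), this yields $T_n^{MO}=\OP(1/\varphi_n)$.

(d) If no such $\varepsilon$ exists, then along a subsequence there are $\varphi_n\ge1/n$ with $n\varphi_n\to1$ and $\limsup4q_n^{MO}(\varphi_n)/(nW)\le1$. By Lemma \ref{lem:est}, $R_n=\OP(1)$ and $\hp^{MO}=\OP(1/n)$. The laws of $X_1$ are tight and $\Xb\to\infty$ in probability, so $n^{-1}\sum_j\min\{1,Y_{n,j}^{1/2}\}=\oP(1)$. Lemma \ref{lem:det} gives
\begin{equation*}
\big(4T_n^{MO}/(nW)\big)^{1/2}=|R_n-1|+\oP(1).
\end{equation*}
By (\ref{eq:mo}), $R_n\ge\Xb/(n\hl^{ML})$, and the right-hand side converges in distribution to $S\sim\IG(1,1)$. With the standard normal distribution function $\Phi$,
\begin{equation*}
\PP(S>2)=\Phi\big(-1/\sqrt2\big)-e^2\,\Phi\big(-3/\sqrt2\big)=0.1145\ldots>\alpha.
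\end{equation*}
Choose $\eta>0$ with $\PP(S>2+2\eta)>\alpha$. Then $q_n^{MO}(\varphi_n)\ge(1+\eta)^2nW/4$ eventually, a contradiction.
\end{proof}

\section{The influence of a single observation}\label{sec:single}
The results of this section are deterministic. The first one shows that a single observation can force acceptance, however poorly the other observations fit the hypothesis.

\begin{theorem}\label{thm:mask}
There are $C_0>1$ and $n_0$, depending only on $w$ and $\alpha$, such that the following holds for every sample of size $n\ge n_0$.
\begin{enumerate}
\item[(a)] If $X_n\ge C_0\,n^{3/2}S_{n-1}$, the ML test accepts $H_0$.
\item[(b)] If $\alpha\le0.11$ and $C_0\,S_{n-1}\le X_n\le n^3\big/\big(4\sum_{j<n}X_j^{-1}\big)$, the MO test accepts $H_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $C_0\ge8$ and put $\delta=S_{n-1}/X_n\le1/8$. Then $n^{-1}\sum_{j<n}Y_{n,j}\le\delta$, and the Cauchy--Schwarz inequality gives
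\begin{equation*}
\frac1n\sum_{j=1}^n\min\big\{1,Y_{n,j}^{1/2}\big\}\le\frac1n+\sqrt\delta,\qquad\frac1{\hp^{ML}}\ge\frac{(n-1)^2}{n^2\delta}-1\ge\frac1{8\delta}.
\end{equation*}

(a) Here $\delta\le n^{-3/2}/C_0$, so $\hp^{ML}\le1/n$. By Lemma \ref{lem:det},
\begin{equation*}
T_n^{ML}\le C\big(n^{-1}+n\delta\big)\le C\big(n^{-1}+n^{-1/2}/C_0\big).
\end{equation*}
For large $C_0$ and $n$ this is below the bound in Theorem \ref{thm:crit}(b).

(b) Let $\varepsilon$ be as in Theorem \ref{thm:crit}(d). Since $Y_{n,n}=n/(1+\delta)$, we have $1/\hp^{MO}\ge n(1+\delta)^{-2}-1$. Hence $1\le n\hp^{MO}\le1+\varepsilon$ for large $C_0$ and $n$. The upper bound on $X_n$ gives
\begin{equation*}
\frac1{\hp^{ML}}\le\Xb\,P_n[x^{-1}]\le\frac{2X_n}n\cdot\frac2n\sum_{j<n}X_j^{-1}\le n.
\end{equation*}
Thus $0<R_n\le2$, and Lemma \ref{lem:det} yields $(T_n^{MO}/n)^{1/2}\le\sqrt W/2+C(C_0^{-1/2}+n^{-1/2})$. This is at most $(1+\varepsilon)\sqrt W/2$ for large $C_0$ and $n$.
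\end{proof}

When $S_{n-1}$ has the order $n$, the thresholds in Theorem \ref{thm:mask} have the order $n^r$. We next show that smaller outliers cannot hide a lack of fit, even if they make up a small positive fraction of the sample and some are arbitrarily close to $0$. Let $\mathcal C$ consist of the inverse Gaussian laws, the L\'evy laws and the point masses. Probability measures on $(0,\infty)$ carry the weak topology. The following lemma is a version of (\ref{eq:char}) that needs no moments and is uniform in the estimated parameters.

\begin{lemma}\label{lem:sep}
Every $G\notin\mathcal C$ has an open neighborhood $\mathcal N(G)$, disjoint from $\mathcal{IG}$, for which there are $\tau,c,C>0$ such that each sample with $P_n\in\mathcal N(G)$ satisfies
\begin{equation*}
\int_0^\tau U_n(t)^2\dd t\ge c\ \text{ for both estimators},\qquad\Xb\ge c,\qquad\hl^{ML}\le C,\qquad\hp^{MO}\le C.
\end{equation*}
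\end{lemma}
\begin{proof}
For a probability measure $P$, define linear functionals on $C_c^\infty(0,\infty)$ by
\begin{equation*}
\ell_0^P(g)=\int\Big(g'(x)-\frac{3g(x)}{2x}\Big)\dd P,\qquad\ell_1^P(g)=-\frac12\int g(x)\dd P,\qquad\ell_2^P(g)=\frac12\int\frac{g(x)}{x^2}\dd P.
\end{equation*}
We claim that they are linearly independent for $P=G$. Suppose that $\sum_ku_k\ell_k^G=0$ with $(u_0,u_1,u_2)\ne0$. If $u_0=0$, then $G$ is concentrated on the zeros of $u_2x^{-2}-u_1$, so it is a point mass. Otherwise we may take $u_0=1$. With $p(x)=x^{-3/2}\exp(-u_1x/2-u_2/(2x))$, the relation says that $\int(pg)'p^{-1}\dd G=0$ for all $g$. The measure $p^{-1}\dd G$ thus has distributional derivative zero, and $G$ has a density proportional to $p$. Integrability forces $u_2>0$ and $u_1\ge0$, so $G$ is an inverse Gaussian or a L\'evy law. This proves the claim.

Choose test functions $e_0,e_1,e_2$ such that the matrix $M(P)=(\ell_k^P(e_i))_{i,k}$ equals the identity $I$ at $P=G$, and let $(0,\tau)$ contain their supports. The set
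\begin{equation}\label{eq:nbhd}
\big\{P:\|M(P)-I\|<1/2\big\},
\end{equation}
defined with the operator norm, is open. It contains no $P=\IG(\mu,\lambda)$, because then $M(P)(1,\lambda/\mu^2,\lambda)^\top=0$. If $P_n$ lies in (\ref{eq:nbhd}), then (\ref{eq:weak}) gives
\begin{equation*}
\frac14\le\big|M(P_n)(1,\hs,\hl)^\top\big|^2=\sum_{i=0}^2\Big(\int_0^\tau U_ne_i''\dd t\Big)^2\le C\int_0^\tau U_n^2\dd t.
\end{equation*}

Since $G$ is not a point mass, there are $0<a_1<a_2<a_3<a_4$ and $\eta>0$ such that $(a_1,a_2)$ and $(a_3,a_4)$ both have $G$-mass greater than $\eta$. Let $\mathcal N(G)$ be the open set of those $P$ in (\ref{eq:nbhd}) that share this property. For $P_n\in\mathcal N(G)$ we have $\Xb\ge\eta a_1$. Whatever the value of $\Xb$, the inequality $|1-x/\Xb|\ge(a_3-a_2)/(a_3+a_2)$ holds throughout one of the two intervals. Hence $1/\hp^{MO}=P_n[(1-x/\Xb)^2]$ and $1/\hl^{ML}=P_n[(1-x/\Xb)^2/x]$ are bounded below by a positive constant.
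\end{proof}

\begin{theorem}\label{thm:reject}
Let $G\notin\mathcal C$. There are $c_0>0$ and $n_0$ such that, for every sample with $n\ge n_0$ and $P_n\in\mathcal N(G)$, the ML test rejects if $S_n\le c_0n^{5/2}$, and the MO test rejects if $X_{(n)}\le c_0n$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:sep}, (\ref{eq:T}) and the monotonicity of $w$ give $T_n\ge cn/\Xb$ for both estimators. The lemma also gives $\hp^{ML}\le C/\Xb$, and it bounds both shape estimators by some $\kappa$. Parts (a) and (c) of Theorem \ref{thm:crit}, together with (\ref{eq:mo}), now yield
\begin{equation*}
\frac{q_n^{ML}(\hp^{ML})}{T_n^{ML}}\le C\bigg(\frac{\Xb^{1/2}}n+\frac{\Xb}{n^{3/2}}\bigg),\qquad\frac{q_n^{MO}(\hp^{MO})}{T_n^{MO}}\le\frac{C\,\Xb}{n\,\hp^{MO}}\le\frac{C\,X_{(n)}}n.
\end{equation*}
Under the respective assumption, each ratio is less than $1$ if $c_0$ is small.
\end{proof}

\section{The type II error under fixed alternatives}\label{sec:rates}
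We pass from samples to probabilities by Sanov's theorem. This is the usual route to optimal exponents, compare Theorem 2 of \citet{Z21}. We use the following form \citep[Section 6.2]{DZ98}: the sets $\{G:\KL(G\,|\,F)\le k\}$ are compact, and $\limsup_nn^{-1}\log\PP(P_n\in\Gamma)\le-\inf_{G\in\Gamma}\KL(G\,|\,F)$ for every closed set $\Gamma$.

\begin{lemma}\label{lem:sanov}
Let $F\notin\mathcal C$ be continuous. Then $K(F)>0$. For each $k\in(0,K(F))$ there are $G_1,\dots,G_m\notin\mathcal C$ such that, for all large $n$,
\begin{equation*}
\PP\big(P_n\notin\mathcal N(G_1)\cup\dots\cup\mathcal N(G_m)\big)\le e^{-kn}.
\end{equation*}
\end{lemma}
\begin{proof}
As $\mathcal N(F)$ is disjoint from $\mathcal{IG}$, Pinsker's inequality gives $K(F)>0$. We show that $\KL(G\,|\,F)\ge K(F)$ for all $G\in\mathcal C$. This is clear for inverse Gaussian laws, and point masses have infinite divergence. Let $G$ be the L\'evy law with parameter $\lambda$, and suppose that $\KL(G\,|\,F)<\infty$. The law $G_\mu=\IG(\mu,\lambda)$ has the $G$-density $\exp(\lambda/\mu-\lambda x/(2\mu^2))$, which stays bounded and tends to $1$ as $\mu\to\infty$. Dominated convergence gives $\KL(G_\mu\,|\,F)\to\KL(G\,|\,F)$, as required.

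For $k<k'<K(F)$, the compact set $\{G:\KL(G\,|\,F)\le k'\}$ is therefore disjoint from $\mathcal C$. Cover it by finitely many sets $\mathcal N(G_i)$, and apply Sanov's theorem to the complement of their union.
\end{proof}

\begin{theorem}\label{thm:bounds}
Let $F\notin\mathcal C$ be continuous, and let $0<k<K(F)$. There are $c,C>0$ such that, for all large $n$,
\begin{equation}\label{eq:upper}
\beta_n^{ML}(F)\le\PP\big(S_n>cn^{5/2}\big)+e^{-kn},\qquad\beta_n^{MO}(F)\le n\Fb(cn)+e^{-kn}.
\end{equation}
If $\E X<\infty$, then also $\beta_n^{ML}(F)\ge\frac n2\Fb(Cn^{5/2})$. If $\E[X+X^{-1}]<\infty$ and $\alpha\le0.11$, then also $\beta_n^{MO}(F)\ge\frac n2\big(\Fb(Cn)-\Fb(n^2/C)\big)$.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma \ref{lem:sanov} and Theorem \ref{thm:reject}. For the lower bounds consider the event $S_{n-1}\le2n\E X$, intersected in the MO case with $\sum_{j<n}X_j^{-1}\le2n\E X^{-1}$. It is independent of $X_n$ and eventually has probability at least $1/2$. On this event, and for a large enough $C$, Theorem \ref{thm:mask} forces acceptance if $X_n>Cn^{5/2}$, respectively if $Cn<X_n\le n^2/C$. In either case $X_n$ is the strict maximum of the sample. Letting each index in turn play the role of $n$ therefore gives $n$ disjoint events.
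\end{proof}

We can now state the main result. Put $H=-\log\Fb$.

\begin{theorem}\label{thm:main}
Let $F\notin\mathcal C$ be continuous. Consider either test, with $r$ as in (\ref{eq:r}).
\begin{enumerate}
\item[(a)] If $H(x)/x^{1/r}\to\infty$ as $x\to\infty$, the test has the optimal exponent at $F$.
\item[(b)] Let $H(x)/x^{1/r}\to0$. Assume that $\E[X^p+X^{-1}]<\infty$ for some $p>1$, that $H(x)/x$ is ultimately non-increasing, and that $\Fb(x^{3/2})=o(\Fb(x))$. For the MO test let $\alpha\le0.11$. Then there are $c,C>0$ such that, for all large $n$,
\begin{equation*}
\frac n4\,\Fb(Cn^r)\le\beta_n(F)\le2n\,\Fb(cn^r).
\end{equation*}
In particular $n^{-1}\log\beta_n(F)\to0$, although $K(F)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) It suffices to show that the first term of each bound in (\ref{eq:upper}) decays faster than any exponential. This is clear for the MO test. In the ML case, $\E\exp(uX^{2/5})<\infty$ for every $u>0$, so there is an $L=L(u)$ with $\E\exp(uX^{2/5}\one\{X>L\})\le2$. For large $n$, subadditivity of $x\mapsto x^{2/5}$ and Markov's inequality give
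\begin{equation*}
\PP\big(S_n>cn^{5/2}\big)\le\PP\Big(\sum_{j=1}^nX_j^{2/5}\one\{X_j>L\}>(c/2)^{2/5}n\Big)\le2^n\exp\big(-u(c/2)^{2/5}n\big).
\end{equation*}
As $u$ is arbitrary, the claim follows.

(b) The lower bounds follow from Theorem \ref{thm:bounds}, since eventually $\Fb(n^2/C)\le\Fb((Cn)^{3/2})=o(\Fb(Cn))$. Moreover $e^{-kn}=o(\Fb(cn^r))$ for every $c$, which gives the upper bound for the MO test. For the ML test we use a standard truncation argument, see \citet{N79}. The variable $H(X)$ is standard exponential, so H\"older's inequality yields $\E[Xe^{\eta H(X)}]<\infty$ for some $\eta>0$. For large $y$ put $u=\eta H(y)/y$. The monotonicity assumption gives $ux\le\eta H(x)+C$ for all $x\le y$, with $C$ free of $y$. Therefore
\begin{equation*}
\E\exp\big(uX\one\{X\le y\}\big)\le1+u\,\E\big[Xe^{uX}\one\{X\le y\}\big]\le e^{Cu}.
\end{equation*}
If $y\ge C\eta n$, it follows that
\begin{equation*}
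\PP(S_n>2y/\eta)\le n\Fb(y)+\exp\big(Cnu-2H(y)\big)\le(n+1)\Fb(y).
\end{equation*}
Insert $y=\eta cn^{5/2}/2$ and use (\ref{eq:upper}).
\end{proof}

\begin{remark}\label{rem:examples}
The following laws satisfy the assumptions of part (b) for both values of $r$. The monotonicity of $H(x)/x$ holds because $xH'(x)=o(H(x))$. For $\alpha\le0.11$ we obtain the asymptotic equivalents below, whatever the tuning parameter.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
Alternative & $\Fb(x)$ & $-\log\beta_n^{MO}(F)$ & $-\log\beta_n^{ML}(F)$\\
\hline
Lognormal, $\theta>0$ & $\Phi(-\theta^{-1}\log x)$ & $(\log n)^2/(2\theta^2)$ & $25(\log n)^2/(8\theta^2)$\\
Dhillon, $\theta>0$ & $\exp\big(-(\log(1+x))^{\theta+1}\big)$ & $(\log n)^{\theta+1}$ & $\big(\tfrac52\log n\big)^{\theta+1}$\\
Pareto, $\gamma>1$ & $x^{-\gamma}$, $x\ge1$ & $(\gamma-1)\log n$ & $\big(\tfrac52\gamma-1\big)\log n$\\
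\hline
\end{tabular}
\end{center}
In each row, the MO test needs $N^{5/2+o(1)}$ observations to reach the type II error that the ML test has with $N$ observations. The other alternatives simulated by \citet{ABEV19} are gamma laws, including $\chi^2$-laws, and Weibull laws with shape at least $1$. Against all of these the ML test has the optimal exponent, by part (a).
\end{remark}

\section{Sharp conditions for consistency}\label{sec:cons}
A L\'evy law is a total variation limit of inverse Gaussian laws, so a test that keeps the level $\alpha$ on all of $\mathcal{IG}$ has power at most $\alpha$ against it. We continue to exclude these laws. For the remaining continuous alternatives, the known moment conditions can be weakened considerably. In particular, no negative moment is needed, so the exponential distribution is now covered.

\begin{theorem}\label{thm:cons}
Consider either test, with $r$ as in (\ref{eq:r}).
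\begin{enumerate}
\item[(a)] The test is consistent against every continuous $F\notin\mathcal C$ with $\Fb(x)=o(x^{-1/r})$. This tail condition holds if $\E X^{1/r}<\infty$.
\item[(b)] For the MO test let $\alpha\le0.11$. There is a continuous $F$ on $[1,\infty)$ with $\E X^p<\infty$ for all $p<1/r$ and $\limsup_n\beta_n(F)\ge1/e$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) With $y=cn^r$, the first term of the relevant bound in (\ref{eq:upper}) is at most
\begin{equation*}
n\,\E\min\{1,X/y\}=\frac ny\int_0^y\Fb(x)\dd x.
\end{equation*}
For $r=5/2$ this tends to $0$. For $r=1$ we have $n\Fb(cn)\to0$ directly.

(b) Put $b_0=1$. Recursively choose integers $n_k\ge4^k$ with $\log n_k\ge kb_{k-1}$, and put $b_k=n_k^r\log n_k$. Let $F$ be the mixture of the uniform laws on $[b_k,2b_k]$, with weight $1/n_k$ for $k\ge1$ and the remaining weight for $k=0$. All moments of order $p<1/r$ are finite. Let $n=n_k$. With probability tending to $1/e$, one observation comes from the $k$th component and all others come from earlier components. The former then lies in $[n^r\log n,2n^r\log n]$. The others have sum at most $(2n\log n)/k$, and their reciprocals have sum at most $n$. For large $k$, Theorem \ref{thm:mask} forces acceptance.
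\end{proof}

For regularly varying tails we can locate the failures more precisely. The two tests fail in disjoint ranges of the tail index.

\begin{theorem}\label{thm:rv}
Let $F\notin\mathcal C$ be continuous, and let $\Fb$ be regularly varying at infinity with index $-\gamma<0$.
\begin{enumerate}
\item[(a)] The power of the ML test tends to $1$ if $\gamma>1/4$, and to $0$ if $\gamma<1/4$.
\item[(b)] The power of the MO test tends to $1$ if $\gamma>1$ or $\gamma<1/2$. If $1/2<\gamma<1$, $\E X^{-1}<\infty$ and $\alpha\le0.11$, then $\liminf_n\beta_n^{MO}(F)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:cons}, we may assume $\gamma\le2/5$ in (a) and $\gamma<1$ in (b). Choose $b_n$ with $n\Fb(b_n)=1$. Then $b_n=n^{1/\gamma+o(1)}$, and $S_n/b_n$ converges in distribution to a positive stable law, see \citet[Section 8.3]{BGT87}. With probability tending to $1$ we have $P_n\in\mathcal N(F)$, and hence $\hl^{ML}\le C$ and $\hp^{MO}\le C$.

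(a) Fix a small $\varepsilon>0$ and put $d=n^{1/\gamma-1-\varepsilon}$. With probability tending to $1$, we have $d\le\Xb\le n^{2\varepsilon}d$ and $\hp^{ML}\le C/d\le1/n$. The critical value then lies between $cn^{-1/2}$ and $Cn^{-1/2}$. Note that $\Fb(d)=n^{\gamma-1+\gamma\varepsilon+o(1)}$.

Let $\gamma<1/4$. Karamata's theorem gives $\E\min\{1,(X/d)^{1/2}\}=O(\Fb(d))$. For small $\varepsilon$, both $\Fb(d)$ and $d^{-1/2}$ are $o(n^{-3/4})$. Lemma \ref{lem:det} yields $T_n^{ML}=\oP(n^{-1/2})$, so the power tends to $0$.

Let $1/4<\gamma\le2/5$, and take $g$, $\widetilde g$ and $g_d$ as in (\ref{eq:window}). The difference between $P_n[g_d'-\widehat s_ng_d]$ and $P_n[\widetilde g(x/d)]$ is at most $C(d\,\hs+\hl/d)\,P_n[\one\{x>d\}]=\oP(\Fb(d))$. Since $n\Fb(d)\to\infty$, regular variation and Chebyshev's inequality give
\begin{equation*}
\frac{P_n[\widetilde g(x/d)]}{\Fb(d)}\stackrel{\PP}{\longrightarrow}\gamma\int_1^2\widetilde g(u)\,u^{-\gamma-1}\dd u=\gamma\Big(\gamma-\frac12\Big)\int_1^2g(u)\,u^{-\gamma-2}\dd u\ne0.
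\end{equation*}
By (\ref{eq:window}), $T_n^{ML}\ge cn^{1-2\varepsilon}\Fb(d)^2\ge n^{2\gamma-1-2\varepsilon}$ with probability tending to $1$. For small $\varepsilon$ this eventually exceeds $Cn^{-1/2}$.

(b) If $\gamma<1/2$, then $R_n\ge\Xb/(n\hl^{ML})\to\infty$ in probability. Lemma \ref{lem:det} gives $T_n^{MO}/n\to\infty$ in probability, while Theorem \ref{thm:crit}(c) and (\ref{eq:mo}) bound the critical value by $Cn$.

If $1/2<\gamma<1$, choose $L$ such that $S_{n-1}\le Lb_n$ and $\sum_{j<n}X_j^{-1}\le Ln$ hold jointly with probability at least $1/2$. Since $b_n=o(n^2)$, Theorem \ref{thm:mask}(b) then applies for large $n$ whenever $C_0Lb_n<X_n\le2C_0Lb_n$. This range has probability at least $c/n$. Summing over the position of the maximum gives $\beta_n^{MO}(F)\ge c/2$.
\end{proof}

\section{A test with the optimal exponent}\label{sec:new}
The factor $1/\Xb$ in (\ref{eq:T}) disappears if $w(t)\dd t$ is replaced by the scale invariant measure $\mathrm dt/t$. This measure is infinite, and so it is excluded in \citet{ABEV19}. With ML estimators it can nevertheless be used: $U_n$ is linear near $0$ with $U_n(0+)=0$, and by (\ref{eq:tail}) it vanishes on $[X_{(n)},\infty)$. We therefore propose the scale invariant statistic
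\begin{equation*}
T_n^\circ=n\int_0^\infty U_n^{ML}(t)^2\,\frac{\mathrm dt}t.
\end{equation*}
The test rejects if $T_n^\circ>q_n^\circ(\hp^{ML})$, where $q_n^\circ(\varphi)$ is the $(1-\alpha)$-quantile of $T_n^\circ$ under $\IG(1,\varphi)$.

No numerical integration is needed. With the order statistics $X_{(j)}$ and $X_{(0)}=0$, put
\begin{equation*}
u_k=\frac1n\sum_{j\le k}\big(X_{(j)}\,\widehat s_n(X_{(j)})-1\big),\qquad v_k=\frac1n\sum_{j>k}\widehat s_n(X_{(j)}).
\end{equation*}
Then $U_n(t)=u_k+v_kt$ between $X_{(k)}$ and $X_{(k+1)}$, so that
\begin{equation*}
T_n^\circ=n\sum_{k=1}^{n-1}u_k^2\log\frac{X_{(k+1)}}{X_{(k)}}+n\sum_{k=0}^{n-1}\Big[2u_kv_k\big(X_{(k+1)}-X_{(k)}\big)+\frac{v_k^2}2\big(X_{(k+1)}^2-X_{(k)}^2\big)\Big].
\end{equation*}

\begin{theorem}\label{thm:new}
Let $\alpha\in(0,1)$. Under each inverse Gaussian law, the rejection probability of the test based on $T_n^\circ$ tends to $\alpha$. For every continuous $F\notin\mathcal{IG}$, its type II error satisfies
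\begin{equation*}
\lim_{n\to\infty}-\frac1n\log\beta_n^\circ(F)=K(F),
\end{equation*}
and $K(F)\in(0,\infty]$ unless $F$ is a L\'evy law.
\end{theorem}
\begin{proof}
We begin with the level. Consider (\ref{eq:array}) with $\varphi_n\to\varphi>0$, and let $\mathbb H=L^2((0,\infty),\mathrm dt/t)$. Define
\begin{gather*}
h_0(x,t)=\frac{3\min\{x,t\}}{2x}-\one\{x\le t\}-\frac12\one\{t>1\},\\
h_1(x,t)=\frac12\big(\min\{x,t\}-x\one\{t>1\}\big),\qquad h_2(x,t)=-\frac{h_1(x,t)}{x^2}.
\end{gather*}
These functions are bounded in absolute value by $Ct(1+x^{-2})$ for $t\le1$ and by $Cx$ for $1<t<x$, and they vanish for $t>\max\{1,x\}$. Hence
\begin{equation*}
\Xi(x)=\big(h_0(x,\cdot),h_1(x,\cdot),h_2(x,\cdot),x,1/x\big)\in\mathbb H^3\times\R^2
\end{equation*}
has norm at most $C(x^2+x^{-2})$. Under a maximal coupling of $\IG(1/\varphi_n,1)$ and $\IG(1/\varphi,1)$, the two values of $\Xi$ differ with probability tending to $0$ and have bounded fourth moments. Their difference therefore tends to $0$ in mean square. The central limit theorem for iid. elements of a Hilbert space now shows that $\sqrt n(P_n[\Xi]-\E\,\Xi(X_1))$ has a centered Gaussian limit whose law depends only on $\varphi$.

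The terms containing $\one\{t>1\}$ cancel in $P_n[h_0+\hs h_1+\hl h_2]$, because $R_n=1$. Thus $U_n=\Lambda(P_n[\Xi])$, where
\begin{equation*}
\Lambda(m_0,m_1,m_2,y,z)=m_0+\frac{y^{-2}m_1+m_2}{z-1/y}
\end{equation*}
is continuously differentiable on $\{y>0,\ yz>1\}$. By (\ref{eq:char}), $\Lambda(\E\,\Xi(X_1))=0$. The delta method shows that $\sqrt nU_n$ converges in distribution to a centered Gaussian element $\mathcal W$ of $\mathbb H$. Its covariance is that of $\Lambda'(\E\,\Xi(X))(\Xi(X)-\E\,\Xi(X))$, where $X\sim\IG(1/\varphi,1)$. This random function almost surely has a jump at $t=X$, so $\mathcal W$ is not degenerate. Being a non-trivial weighted sum of independent $\chi_1^2$-variables, $\|\mathcal W\|_{\mathbb H}^2$ has a continuous distribution function that is strictly increasing on $(0,\infty)$. Hence $q_n^\circ(\varphi_n)$ converges to its $(1-\alpha)$-quantile whenever $\varphi_n\to\varphi$. Since $\hp^{ML}\to\varphi$ almost surely under the hypothesis, the rejection probability tends to $\alpha$.

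Next we show that, for each $\kappa\ge1$,
\begin{equation}\label{eq:log}
\sup_{0<\varphi\le\kappa}q_n^\circ(\varphi)=O(\log n).
\end{equation}
Consider (\ref{eq:array}) with arbitrary $\varphi_n\in(0,\kappa]$, and let $s_n=-f'_{\varphi_n}/f_{\varphi_n}$. Then
\begin{equation*}
U_n(t)=P_n\big[s_n(x)\min\{x,t\}-\one\{x\le t\}\big]+P_n\big[(\widehat s_n(x)-s_n(x))\min\{x,t\}\big].
\end{equation*}
The first integrand is centered and bounded in absolute value by $Ct(1+x^{-2})$. By Lemma \ref{lem:est}(b), the second term is $t\cdot\OP(n^{-1/2})$, uniformly in $t$. With (\ref{eq:mom}), the interval $(0,1]$ thus contributes $\OP(1)$ to $T_n^\circ$. By (\ref{eq:envelope}), the interval $(1,n^3]$ contributes $\OP(\log n)$. The remaining part vanishes with probability tending to $1$, since $X_{(n)}\le n\Xb=\OP(n^2)$. This proves (\ref{eq:log}).

If $G\notin\mathcal C$ and $P_n\in\mathcal N(G)$, Lemma \ref{lem:sep} gives $T_n^\circ\ge cn/\tau$ and bounds $\hp^{ML}$. By (\ref{eq:log}), the test rejects for all such samples once $n$ is large. For continuous $F\notin\mathcal C$, Lemma \ref{lem:sanov} therefore gives $\beta_n^\circ(F)\le e^{-kn}$ eventually, for every $k<K(F)$. The opposite bound is (\ref{eq:stein}). For a L\'evy law $F$, the approximation in the proof of Lemma \ref{lem:sanov} gives $K(F)=0$, and (\ref{eq:stein}) alone yields the limit.
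\end{proof}

\begin{remark}\label{rem:ks}
The bootstrap Kolmogorov--Smirnov and Cram\'er--von Mises tests with ML estimators also have the optimal exponent at every continuous $F\notin\mathcal C$, as the classical theory for simple hypotheses suggests. Let $KS$ be the Kolmogorov distance between $P_n$ and the fitted law $\widehat F$. If $P_n\in\mathcal N(G)$, then $\|M(P_n)-M(\widehat F)\|\ge1/2$, because $M(\widehat F)$ is singular. Integration by parts gives $KS\ge c$.

Under (\ref{eq:array}), on the other hand, $KS=\oP(1)$. Indeed, by Scheff\'e's lemma the map $(v,\lambda)\mapsto\IG(1/v,\lambda)$, extended by the L\'evy laws at $v=0$, is uniformly continuous in total variation on compact subsets of $[0,\infty)\times(0,\infty)$. It remains to use (\ref{eq:v}), Lemma \ref{lem:est}(b) and the Glivenko--Cantelli theorem. The critical values thus tend to $0$ uniformly over $\varphi\le\kappa$, and Lemma \ref{lem:sanov} applies as above. The same argument covers the Cram\'er--von Mises statistic $CM$, since $KS^3/3\le CM/n\le KS^2$.
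\end{remark}

\section{Conclusions}\label{sec:concl}
The weak showing of the MO test against lognormal laws persists in large samples and becomes more pronounced. One observation of order $n$ can hide a lack of fit from this test at the usual levels, whereas the ML test requires one of order $n^{5/2}$. These two orders determine the type II error against regular heavy-tailed alternatives, as well as the moment conditions for consistency. Changing the tuning parameter does not affect them, but the weight $1/t$ removes the effect for the ML test.

Our results are asymptotic, and they do not contradict the advantage of the MO test observed for most alternatives at $n=30$ and $n=50$. We have run no simulations, so the finite sample power of $T_n^\circ$ remains to be examined. We have also not determined the best constants in (\ref{eq:main}), the behavior at the boundary indices in Theorem \ref{thm:rv}, or the largest level for which Theorem \ref{thm:mask}(b) holds. Finally, gamma alternatives lie on the border between the two parts of Theorem \ref{thm:main} for the MO test. By (\ref{eq:upper}) its type II error is then exponentially small, but we do not know whether the exponent is optimal.

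\end{document}
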